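# On-Policy Imitation Learning from a Supervisor That Improves but Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for on-policy imitation of an improving supervisor have assumed that its actions converge, and they bound a surrogate loss. We show that improvement alone is enough to match the supervisor's task return, and we determine the cost. The supervisor may adapt to the learner's rollouts and switch policies in every round, provided its value does not fall at any state. The learner sees only action labels. With horizon $H$, $A$ actions and decision rules from a class $\Pi$, the minimax sample complexity is $\tilde\Theta(H^2A\log|\Pi|/\varepsilon)$. Over a wide range of horizons, the minimax regret in $N$ rounds is

$$\sqrt N\,\exp\Big(\big(\tfrac12+o(1)\big)\sqrt{\log N\,\log H}\Big).$$

The upper bounds extend to continuous actions under quasi-concavity, and to supervisors that sometimes get worse. Learning takes exponentially many rounds in $H$ if demonstrations replace on-policy labels, or if improvement is required only from the initial state.

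## 1. Introduction

In on-policy imitation learning, the learner acts and a supervisor labels the states it visited. Balakrishna et al. (2019a) pointed out that the supervisor is often still learning. Their algorithm, Follow the Improving Teacher (FIT), trains a model-based planner on the learner's rollouts and distills it into a fast policy. They prove sublinear regret in squared action error when the planner's labels converge.

That analysis never uses the fact that the supervisor improves, and it does not bound return. Convergence is also a different requirement from improvement. A supervisor that is already optimal may keep finding new ways to solve the task, and pieces of different solutions need not fit together. We study the question behind FIT: can a learner that never sees a reward keep pace with a supervisor known only to be getting better?

It can, for two reasons. First, labels from different supervisors can be combined safely in one order: early steps should copy old supervisors, and later steps should copy newer ones. Second, the learner need not predict which supervisor labels a state. It only needs an action that one of them would take, and such an action can be learned at a fast rate however many supervisors there are.

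This paper makes three contributions:

1. A learner, Relay, that matches an improving supervisor's return with no convergence assumption. Its sample complexity is optimal up to logarithms in the horizon, number of actions, class complexity and accuracy.
2. Matching upper and lower bounds on regret. The regret is $N^{1/2+o(1)}$, and we identify the leading constant in the exponent of the $N^{o(1)}$ factor.
3. Exponential lower bounds showing that neither on-policy labels nor improvement away from the initial state can be dropped, even when every supervisor is deterministic and earns the optimal return.

## 2. Related Work

### 2.1. Learning from Changing Supervisors

The closest work is Balakrishna et al. (2019a) and its extension to dynamic regret (2019b). Both assume converging labels. Jacq et al. (2019) and Abdel Sadek et al. (2026) infer rewards from an agent that is learning. We make no attempt to recover the reward.

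Cheng et al. (2020) combine several supervisors using observed rewards. Di et al. (2026) learn a divergence-based aggregate of a fixed collection of teachers. Joshi et al. (2025) learn from arbitrary correct demonstrations in contextual bandits, given a small reward class. Here the acceptable actions are determined by an unknown subset of $\Pi$, so the corresponding reward class can have about $2^{|\Pi|}$ members.

### 2.2. On-Policy Imitation Learning

Relay builds on forward training (Ross & Bagnell, 2010), which learns one time step at a time and preceded DAgger (Ross et al., 2011). For a fixed deterministic supervisor, behavior cloning needs only $O(H\log|\Pi|/\varepsilon)$ demonstrations in our setting (Foster et al., 2024). Our bounds show that letting the supervisor change costs a further factor of about $HA$.

Interaction is known to help with noisy supervisors (Sriraman et al., 2026) and when only the supervisor's values are realizable (Viano et al., 2026). Our separation uses noiseless, realizable supervisors.

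### 2.3. Statistical Tools

Our supervised step combines Maurey's sampling argument (Pisier, 1981) with selection by pairwise tests (Devroye & Lugosi, 2001). Lemma 1 is a relative of the policy improvement theorem (Howard, 1960). Periodic restarting is standard under nonstationarity (Besbes et al., 2015).

## 3. Framework and Analysis

### 3.1. Definitions

1. **Environment:** An episodic Markov decision process has horizon $H\ge2$, transitions $P_h$ and rewards $r_h$. The expected return of a policy $\pi$ is $J(\pi)$. All maps are assumed measurable.
2. **Supervisor:** Before round $i\le N$, the supervisor selects a deterministic policy $\psi_i=(\psi_{i,1},\dots,\psi_{i,H})$. The choice may depend on all earlier rounds. Its value function at step $h$ is $V_{i,h}$, with $V_{i,H+1}=0$, and $Q_{i,h}=r_h+P_hV_{i,h+1}$. We set $\psi_{N+1}=\psi_N$.
3. **Learner:** In round $i$, the learner runs a policy $\pi_i$ for one episode. Afterwards it receives $\psi_{i,h}(s_h)$ at each visited state. It knows neither the transitions nor the rewards, and it observes no rewards.
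4. **Regret:** Every executed episode is compared with the current supervisor:
$$\mathrm{Regret}_N=\sum_{i=1}^N\big(J(\psi_i)-J(\pi_i)\big).$$

Logarithms are natural unless marked, and $c,C$ denote absolute constants.

### 3.2. Assumptions

1. **Bounded return:** Rewards are nonnegative and sum to at most $1$ along any trajectory from any state.
2. **Realizable decision rules:** Every $\psi_{i,h}$ belongs to a known finite class $\Pi$, with $\log|\Pi|\le d$ and $d\ge1$.
3. **Improvement:** Let $b_i=\sup_{h,s}(V_{i,h}(s)-V_{i+1,h}(s))_+$ and $b_{t:t'}=\sum_{i=t}^{t'-1}b_i$. We assume $b_{1:N}\le\beta$ for a known $\beta$. The supervisor is *improving* if $\beta=0$.
4. **Action space:** One of the following holds.
   - (a) There are $A$ actions.
   - (b) The actions form a convex subset of $\mathbb R^D$, and each $Q_{i,h}(s,\cdot)$ is quasi-concave.

For a sufficiently large $C$, put $\kappa(m)=\lceil CAd\log(2Am)\rceil$ in case (a) and $\kappa(m)=\lceil CD^3d\log(2Dm)\rceil$ in case (b). For a set $X$ of actions, $\mathrm{hull}\,X$ means $X$ itself in case (a) and its convex hull in case (b).

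### 3.3. Regret Analysis

We first ask how long it takes to catch up with the supervisor as it was when learning began.

**Theorem 1.**

*(i) After $N\ge H$ rounds, Relay outputs a policy $\hat\pi$ with*
$$\mathbb E\big[J(\psi_1)-J(\hat\pi)\big]\le\beta+\frac{H\kappa(N)}{\lfloor N/H\rfloor}.$$
*For an improving supervisor with $A$ actions, error $\varepsilon$ is thus reached in $O\big(H^2Ad\log(HAd/\varepsilon)/\varepsilon\big)$ rounds.*

*(ii) Let $A\ge4$, $\varepsilon\le1/32$ and $d\ge256\log^2(HAd/\varepsilon)$. There is a class $\Pi$ such that every learner using*
$$N\le\frac{c\,H^2Ad}{\varepsilon\log(HAd/\varepsilon)}$$
*rounds has $\mathbb E[J(\psi_1)-J(\hat\pi)]\ge2\varepsilon$ for some environment and improving supervisor.*

Regret is harder to control, because the learner must also perform well while catching up. Once it adopts new early actions, it reaches states where its old later actions may be useless.

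**Theorem 2.** *Let $N\ge2$.*

*(i) With $k=\lceil\sqrt{\log N/\log H}\rceil$, Relay satisfies*
$$\mathbb E\,\mathrm{Regret}_N\le4\sqrt{(1+\beta)\,k\,\kappa(N)\,H^3N}\;\exp\Big(\tfrac12\sqrt{\log N\log H}\Big).$$

*(ii) Let $8\log_2N\le H\le N$, $A\ge5$ and $d\ge C(H+\log^3N)$. Put $K=\lfloor H/(2\sqrt{\log_2N})\rfloor$. There is a class $\Pi$ such that every learner has, for some environment and improving supervisor,*
$$\mathbb E\,\mathrm{Regret}_N\ge\frac1{64}\sqrt{\frac NK}\;\exp\Big(\tfrac12\sqrt{\log N\log K}\Big).$$

Suppose that $(\log N)^{\omega(1)}\le H\le N^{o(1)}$, and that $A,d$ are polynomial in $H$ and satisfy the conditions of (ii). Then $\log K=(1-o(1))\log H$ and $\log H=o(\sqrt{\log N\log H})$. The two bounds therefore give the rate stated in the abstract. Taking $H$ of order $\log N$ in (ii) also rules out every bound of the form $\mathrm{poly}(H,A,d,\log N)\sqrt N$.

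Balakrishna et al. (2019a) compare with the final supervisor. For that comparison,
$$\sum_{i=1}^N\big(J(\psi_N)-J(\pi_i)\big)=\sum_{i=1}^N\big(J(\psi_N)-J(\psi_i)\big)+\mathrm{Regret}_N .$$
The learner thus pays the supervisor's own learning cost plus $N^{1/2+o(1)}$. For an improving supervisor, $J(\psi_i)$ is bounded and nondecreasing, so the first sum on the right is $o(N)$. Running Relay on periods of doubling length gives sublinear expected regret against $\psi_N$, whether or not the labels converge.

The last theorem shows that two features of the setting cannot be dropped.

**Theorem 3.** *Let $N\le2^{H-1}$. In each setting below, there is a class with $A=4$ and $d=O(H)$ on which every learner has $\mathbb E\,\mathrm{Regret}_N\ge N/4$ for some instance, even with known transitions.*

*(i) Every $\psi_i$ is optimal at every state, but the feedback in round $i$ is a trajectory of $\psi_i$ instead of on-policy labels.*

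*(ii) The learner receives both kinds of feedback, but Assumption 3 is replaced by $J(\psi_1)=\dots=J(\psi_N)=1$.*

All proofs are in the appendix.

## 4. Relay

Relay uses a supervised routine, Fit, on labeled states $(x_t,y_t)_{t\le m}$. Let $n=\lceil128A\log(2Am)\rceil$ in case (a) and $n=\lceil CD^2\log(2Dm)\rceil$ in case (b). For a tuple $T\in\Pi^n$, let $T(x)$ be the multiset of its actions at $x$, and let $q_{T,x}$ be their empirical distribution.

Each tuple $T$ defines a rule $\pi_T$. Each pair $T,U$ defines a set $B_{T,U}(x)$ of actions that $T$ favors and $U$ excludes, together with a weight $g_{T,U}(x)$.

- **Case (a).** Call $a$ *heavy* if $q_{T,x}(a)\ge1/(2A)$. The rule $\pi_T$ samples from $q_{T,x}$ conditioned on the heavy actions. The set $B_{T,U}(x)$ consists of the heavy actions absent from $U(x)$, and $g_{T,U}(x)=q_{T,x}(B_{T,U}(x))$.
- **Case (b).** Let $\alpha=1/(D+1)$. By Rado's centerpoint theorem, some point has the property that every closed halfspace containing it has $q_{T,x}$-mass at least $\alpha$. Let $\pi_T(x)$ be the point of least norm with this property. If $\pi_T(x)\notin\mathrm{hull}\,U(x)$, let $B_{T,U}(x)$ be a closed halfspace containing $\pi_T(x)$ and missing $U(x)$, and set $g_{T,U}(x)=\alpha$. Otherwise set $B_{T,U}(x)=\emptyset$ and $g_{T,U}(x)=0$.

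Fit returns $\pi_{\hat T}$, where
$$\hat T\in\arg\min_T\max_U\sum_{t=1}^m\Big(g_{T,U}(x_t)-8\cdot\mathbf 1\{y_t\in B_{T,U}(x_t)\}\Big).\tag{1}$$

Relay learns the steps in order, using a new block of rounds for each. While a block is being collected, a faster and less accurate copy of Relay finishes the episodes.

**Algorithm 1** Relay$(k,h)$

```
Require: block lengths m_1, ..., m_k; frozen rules for steps before h
if k = 0 then play an arbitrary fixed action at steps h, ..., H forever
for j = h, ..., H do
    Start a new copy of Relay(k-1, j)
    For m_k rounds, play the frozen rules before step j
        and let that copy play steps j, ..., H
    Apply Fit to the step-j states and labels of these m_k rounds
    Freeze the result as the rule for step j, and discard the copy
end for
Play the frozen rules forever
```

Theorem 1 uses Relay$(1,1)$ with $m_1=\lfloor N/H\rfloor$. Theorem 2 uses Relay$(k,1)$ with $m_\ell=\kappa(N)H^{1+\ell(\ell+1)/2}$, restarted every
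$$\tau=\Big\lceil\sqrt{Nk\,\kappa(N)H^{k+2}/(1+\beta)}\Big\rceil$$
rounds. As in FIT, the supervisor is never called during an episode.

Solving (1) may be expensive. A squared-loss alternative gives a slower, but still polynomial, rate.

**Proposition 1.** *In case (a) with $\beta=0$, Fit can be replaced by $O(\sqrt m)$ calls to a cost-sensitive classification oracle for $\Pi$. The sample complexity in Theorem 1(i) then becomes $O(H^3A^2d/\varepsilon^2)$.*

## 5. Examples

**Policy improvement.** Any update satisfying $Q_{i,h}(s,\psi_{i+1,h}(s))\ge V_{i,h}(s)$ everywhere gives an improving supervisor. This includes policy iteration with arbitrary tie-breaking. A stochastic supervisor that reports its action distribution falls under case (b), since $Q$ is linear in that distribution.

**Model-based supervisors.** The upper-bound proofs use the Bellman equation only through $V_{i,h}(s)\le Q_{i,h}(s,\psi_{i,h}(s))$. They remain valid for any $[0,1]$-valued functions satisfying this inequality and Assumptions 3 and 4, with $J(\psi_i)$ replaced by $\mathbb E\,V_{i,1}(s_1)$.

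For example, suppose a planner with finitely many actions knows the reward. From the learner's rollouts it maintains nested sets $\mathcal P_1\supseteq\mathcal P_2\supseteq\cdots$ that contain the true dynamics, and it acts greedily in the recursion
$$W_{i,h}(s)=\max_a\inf_{P'\in\mathcal P_i}(r_h+P'_hW_{i,h+1})(s,a).$$
Nesting makes $W_i$ nondecreasing, and containing the true dynamics gives the Bellman inequality. If the planner's rules lie in $\Pi$, Relay tracks its certified return without ever executing it.

**Small surrogate regret is not enough.** Consider a single decision with actions $\{0,1\}$ and four states of probabilities $(4,4,4,1)/13$. The reward is $1$, except that action $1$ at state $4$ earns $0$. Let $\Pi=\{e_1,\dots,e_4\}$, where $e_j$ plays $1$ only at state $j$. Draw each supervisor independently and uniformly from the optimal rules $e_1,e_2,e_3$.

Each optimal rule has expected squared loss $16/39$, while $e_4$ has $15/39$. A learner confined to $\Pi$ with sublinear static regret on the received labels must therefore play $e_4$ in $N-o(N)$ rounds in expectation. It loses $1/13$ in return each time.

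## 6. Conclusion

A supervisor need not converge for a learner to match its return. Improvement at every state suffices, and we have determined the resulting sample complexity and the growth of the regret.

Several limits remain. We assume realizability and measure deterioration uniformly over states, and we do not show that a particular deep planner meets these assumptions. The regret lower bound uses a supervisor that adapts to the learner's rollouts. The polynomial factors in Theorem 2 do not match, and we do not know an efficient algorithm with the optimal rates.

## References

Abdel Sadek, K., Bedaywi, M., Gould, R., and Russell, S. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

Balakrishna, A., Thananjeyan, B., Lee, J., Zahed, A., Li, F., Gonzalez, J. E., and Goldberg, K. On-policy imitation learning from an improving supervisor. *ICML Workshop on Real-World Sequential Decision Making*, 2019a.

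Balakrishna, A., Thananjeyan, B., Lee, J., Li, F., Zahed, A., Gonzalez, J. E., and Goldberg, K. On-policy robot imitation learning from a converging supervisor. *CoRL*, 2019b.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 2015.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Cheng, C.-A., Kolobov, A., and Agarwal, A. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Di, Q., Li, X., Ji, K., Zhang, C., Zhao, H., and Gu, Q. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

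Howard, R. A. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Jacq, A., Geist, M., Paiva, A., and Pietquin, O. Learning from a learner. *ICML*, 2019.

Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

Joshi, N., Li, G., Bhandari, S., Kasiviswanathan, S. P., Ma, C., and Srebro, N. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.

Ross, S., Gordon, G. J., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

Sriraman, V., Liu, P., Hsu, D., and Block, A. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

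Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P., and Foster, D. J. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

## 7. Appendix

### 7.1. Lemmas for the Upper Bounds

**Lemma 1.** *Fix a realization of the supervisors, steps $h\le h'\le H+1$, and rounds $t_h<\dots<t_{h'}$. Run any policy from a random state $s_h$. Let $e_j$ be the probability that*
$$a_j\notin\mathrm{hull}\{\psi_{i,j}(s_j):t_j\le i<t_{j+1}\}.$$
*Then*
$$\mathbb E\Big[\sum_{j=h}^{h'-1}r_j+V_{t_{h'},h'}(s_{h'})\Big]\ge\mathbb E\,V_{t_h,h}(s_h)-b_{t_h:t_{h'}}-\sum_{j=h}^{h'-1}e_j.$$

*Proof.* If $a=\psi_{i,j}(s)$ with $t_j\le i<t_{j+1}$, then
$$Q_{t_{j+1},j}(s,a)\ge Q_{i,j}(s,a)-b_{i:t_{j+1}}\ge V_{i,j}(s)-b_{i:t_{j+1}}\ge V_{t_j,j}(s)-b_{t_j:t_{j+1}}.$$
In case (b), quasi-concavity extends this bound to the convex hull. Every other action violates it by at most $1$. Take expectations and sum over $j$. Since $Q_{t_{j+1},j}=r_j+P_jV_{t_{j+1},j+1}$, the values telescope. □

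**Lemma 2.** *For $t\le m$, suppose $f_t\in\Pi$ is chosen from the past, $x_t\sim\nu$ is then drawn independently, and $y_t=f_t(x_t)$. Then*
$$\mathbb E\,\Pr_{x\sim\nu,\;a\sim\pi_{\hat T}(x)}\big(a\notin\mathrm{hull}\{f_1(x),\dots,f_m(x)\}\big)\le\kappa(m)/m.$$

*Proof.* Let $p_x$ be the empirical distribution of $f_1(x),\dots,f_m(x)$.

**Step 1: a good tuple exists.** Fix $f_1,\dots,f_m$ and draw the $n$ entries of $T^*$ independently and uniformly from this list. We claim that for each $x$, with probability at least $1-1/m$,
$$p_x(B_{T^*,U}(x))\ge\tfrac12\,g_{T^*,U}(x)\quad\text{and}\quad p_x(B_{U,T^*}(x))\le\tfrac1{64}\,g_{U,T^*}(x)\quad\text{for all }U.\tag{2}$$
Write $p=p_x$ and $q=q_{T^*,x}$.

In case (a), it suffices that every action satisfies
$$q(a)\ge\tfrac1{2A}\ \Rightarrow\ p(a)\ge\tfrac12q(a),\qquad q(a)=0\ \Rightarrow\ p(a)\le\tfrac1{128A}.$$
A binomial variable reaches a level $z$ that is at least twice its mean with probability at most $e^{-z/6}$. So the first implication fails with probability at most $e^{-n/(12A)}$. The second fails with probability at most $e^{-n/(128A)}$. A union bound over actions proves the claim.

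In case (b), we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/m$, every closed halfspace $B$ satisfies
$$p(B)-q(B)\le\eta\sqrt{p(B)},\qquad q(B)-p(B)\le\eta\sqrt{q(B)},$$
where $\eta^2=4\big((D+1)\log(2n+1)+\log(8m)\big)/n$. Our choice of $n$ gives $\eta^2\le\alpha/64$. Hence $q(B)\ge\alpha$ implies $p(B)\ge\alpha/2$, and $q(B)=0$ implies $p(B)\le\alpha/64$. This proves the claim.

By Fubini's theorem, some $T^*$ with entries among the $f_t$ satisfies (2) outside a set of $\nu$-measure at most $1/m$.

**Step 2: concentration.** For a pair $(T,U)$, define
$$G=\sum_tg_{T,U}(x_t),\qquad Y=\sum_t\mathbf 1\{y_t\in B_{T,U}(x_t)\}.$$
The corresponding sums of conditional means are $\bar G=m\,\mathbb E_\nu\,g_{T,U}(x)$ and $\bar Y=m\,\mathbb E_\nu\,p_x(B_{T,U}(x))$.

Let $S$ be a sum of adapted $[0,1]$-valued variables whose conditional means sum to $\bar S$. By convexity, both $\exp(S-(e-1)\bar S)$ and $\exp((1-1/e)\bar S-S)$ have expectation at most $1$. Put $L=2nd+\log(4m)$. By Markov's inequality and a union bound, with probability at least $1-1/m$,
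$$S\le2\bar S+L\quad\text{and}\quad\bar S\le2S+2L\tag{3}$$
for $S\in\{G,Y\}$ and all pairs. Because (3) holds for all pairs, it applies to the random tuples $T^*$ and $\hat T$.

**Step 3: comparison.** For each pair $(T^*,U)$, (2) gives $\bar G\le2\bar Y+1$. Then (3) gives
$$G\le4\bar Y+2+L\le8Y+11L.$$
So the minimum in (1) is at most $11L$. For the pair $(\hat T,T^*)$ we therefore have $G\le8Y+11L$, while (2) gives $\bar Y\le\bar G/64+1$. Thus
$$\bar G\le2G+2L\le16Y+24L\le32\bar Y+40L\le\bar G/2+32+40L,$$
so $\bar G\le144L$.

In case (a), the heavy actions have mass at least $1/2$, so $\pi_{\hat T}$ leaves $T^*(x)$ with probability at most $2\bar G/m$. In case (b), it leaves $\mathrm{hull}\,T^*(x)$ with probability $(D+1)\bar G/m$. Adding the failure probability $1/m$ completes the proof. □

### 7.2. Proofs of Theorems 1(i) and 2(i)

During the block for step $j$, all earlier rules are frozen. Conditional on the past at the start of the block, the step-$j$ states are independent draws from one distribution, and each is drawn after that round's supervisor is chosen. Lemma 2 therefore applies. The same distribution arises whenever this copy of Relay later uses the fitted rule. Hence a completed block of length $m\le N$ contributes $\mathbb E\,e_j\le\kappa(N)/m$ in Lemma 1.

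Theorem 1(i) is now Lemma 1 with $h=1$ and $h'=H+1$.

For Theorem 2(i), write $\kappa=\kappa(N)$ and define
$$\varepsilon_\ell=H^{-\ell(\ell+1)/2},\qquad C_\ell=\ell\kappa H^{\ell+2}.$$
For $\ell\ge1$ these satisfy
$$\varepsilon_\ell=H\kappa/m_\ell,\qquad C_\ell=H(C_{\ell-1}+\varepsilon_{\ell-1}m_\ell).\tag{4}$$

Suppose Relay$(\ell,h)$ starts in round $t$, and the frozen rules induce the distribution $\nu_h$ at step $h$. Let $Z_{i,h}$ be the expected reward of $\pi_i$ from step $h$ onward, and write $\nu V$ for $\mathbb E_\nu V$. We claim that over its first $u$ rounds, conditional on the past,
$$\mathbb E\sum_{i=t}^{t+u-1}\big(\nu_hV_{t,h}-b_{t:i}-Z_{i,h}\big)\le C_\ell+\varepsilon_\ell u.\tag{5}$$

For $\ell=0$, each term is at most $1=\varepsilon_0$. For $\ell\ge1$, let $t_j$ be the first round of block $j$, and let $\nu_j$ be the step-$j$ distribution in that block. Treat the final phase as block $H+1$, with $Z_{i,H+1}=0$. For a round $i$ in block $j$, the summand in (5) equals
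$$\Big[\nu_hV_{t,h}-b_{t:t_j}-(Z_{i,h}-Z_{i,j})-\nu_jV_{t_j,j}\Big]+\Big[\nu_jV_{t_j,j}-b_{t_j:i}-Z_{i,j}\Big].$$
By Lemmas 1 and 2, the first bracket has expectation at most $H\kappa/m_\ell=\varepsilon_\ell$. The second bracket is nonpositive when $j=H+1$. Over any other block, complete or not, its expected sum is at most $C_{\ell-1}+\varepsilon_{\ell-1}m_\ell$ by induction. There are at most $H$ such blocks, so (4) gives (5).

Now let $\Phi_i=J(\psi_i)+b_{1:i}$. This sequence is nondecreasing, and $\Phi_N-\Phi_1\le1+\beta$. If $t$ is the latest restart at or before round $i$, then
$$J(\psi_i)-J(\pi_i)=(\Phi_i-\Phi_t)+\big(J(\psi_t)-b_{t:i}-J(\pi_i)\big).$$
The first terms sum to at most $(\tau-1)(1+\beta)$. Applying (5) to the second terms gives
$$\mathbb E\,\mathrm{Regret}_N\le(\tau-1)(1+\beta)+(N/\tau+1)C_k+\varepsilon_kN.$$

Put $X=\sqrt{(1+\beta)NC_k}$. The choice of $k$ gives $\varepsilon_kN\le\sqrt N$. If $C_k\le N$, the right side is at most $4X$. Otherwise $\mathrm{Regret}_N\le N\le X$. Finally, $H^{k+2}\le H^3\exp(\sqrt{\log N\log H})$. □

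### 7.3. A Lemma for the Lower Bounds

A *$\gamma$-test* has a secret $w$ drawn uniformly from $[M]$. At each visit it displays a fresh context $x\in\{0,1\}^M$ with independent Bernoulli$(\gamma)$ coordinates. The correct answer is $x_w$. Its *version space* is the set of secrets consistent with the labels seen so far. A context is *balanced* if the fraction of ones among the coordinates in the version space lies in $[\gamma/2,2\gamma]$.

**Lemma 3.** *Let $\gamma\le1/4$, $\Lambda\ge\max\{4,\log(1/\gamma),\log(m+1)\}$ and $\log M\ge4\Lambda(\gamma m+\Lambda)$. With probability at least $1-2e^{-\Lambda}$, the version space has at least $\sqrt M$ elements throughout the first $m$ labels. For any version space this large, a fresh context is balanced with probability at least $1-e^{-\Lambda}$.*

*Proof.* Draw the $m$ contexts to be labeled in advance. By an exponential moment bound, their labels contain more than $z=2\gamma m+\Lambda$ ones with probability at most $e^{-\Lambda}$. At most $(m+1)^z\le e^{z\Lambda}$ label strings have at most $z$ ones.

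Given the contexts, label strings partition $[M]$, and $w$ is uniform. So $w$ falls in a cell that has at most $z$ ones and fewer than $\sqrt M$ elements with probability at most $e^{z\Lambda}/\sqrt M\le e^{-\Lambda}$. Earlier version spaces contain the last one, which proves the first claim. For the second, Chernoff's bound gives failure probability at most $2\exp(-\gamma\sqrt M/8)\le e^{-\Lambda}$. □

The next two constructions share the following conventions. A state is the history of the current episode. Transitions do not depend on the secrets, and the only reward comes at step $H$. Any wrong answer makes that reward zero, without the learner being told. The action `quit`, and any surplus action, ends the episode with reward zero. Episodes that end early are padded with steps at which actions have no effect and the label is `quit`.

All secrets are drawn independently. Each label depends on at most one secret, and the observed data determine which one. Given the earlier rounds and the current trajectory, the secrets are therefore independent and uniform on their version spaces. In particular, **on a balanced context, either answer is wrong with posterior probability at least $\gamma/2$.** A lower bound averaged over the secrets holds for some fixed choice of them.

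### 7.4. Proof of Theorem 1(ii)

Set
$$K=\lfloor H/2\rfloor,\quad A'=\lfloor A/2\rfloor-1,\quad\gamma=16\varepsilon/H,\quad\Lambda=4\log(HAd/\varepsilon),$$
$$M=\lceil e^{d/2}\rceil,\qquad m=\lfloor d/(16\gamma\Lambda)\rfloor.$$
Since $d\ge16\Lambda^2$, the hypotheses of Lemma 3 hold.

**Environment.** There are $K$ tracks, and the agent starts on track $1$. At each step it sees a fresh context $x$. It may quit, move to the next track, or play a pair $(p,y)\in[A']\times\{0,1\}$ and stay. Moving beyond track $K$ counts as quitting. At step $h$ on track $j$, the answer $(p,y)$ is correct if $y=x_{w_{h,j,p}}$, with a separate secret for each triple $(h,j,p)$. The reward is $1$ if the agent never quits and never answers wrongly.

**Supervisor.** It passes through the stages $(j,p)\in[K]\times[A']$ in lexicographic order, spending $m$ rounds in each. In stage $(j,p)$ it advances on tracks below $j$, answers correctly using $p$ on track $j$, and quits on tracks above $j$.

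Its value is $1$ at states on tracks up to $j$ where the agent has not already failed, and $0$ elsewhere. So it is improving and $J(\psi_1)=1$. Each decision rule is specified by $j$, $p$ and one element of $[M]$, so $|\Pi|\le KA'M\le e^d$.

**Analysis.** Suppose $N\le KA'm$, so that each secret receives at most $m$ labels. Run $\hat\pi$ for one further episode. By Lemma 3, except with probability $(2HKA'+HA')e^{-\Lambda}\le\varepsilon$, every context in this episode is balanced for all $A'$ tests available at its step.

An episode that does not quit advances at most $K-1$ times, so it answers at least $H/2$ distinct tests. Hence
$$\mathbb E\,J(\hat\pi)\le(1-\gamma/2)^{H/2}+\varepsilon\le e^{-4\varepsilon}+\varepsilon\le1-2\varepsilon.$$
Finally, $KA'm\ge cH^2Ad/(\varepsilon\Lambda)$. □

### 7.5. Proof of Theorem 2(ii)

The supervisor will abandon each solution just before the learner has enough labels to copy it reliably. To collect those labels, the learner must repeatedly pass through a smaller problem of the same kind.

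Let $k=\lfloor\sqrt{\log N/\log K}\rfloor\ge1$, so $K^{k^2}\le N$. Let $R$ be the power of two with $\sqrt{N/K^k}<R\le2\sqrt{N/K^k}$. For $0\le\ell<k$, put $n_\ell=K^{\ell(\ell+1)/2}$ and $\gamma_\ell=1/(4n_\ell)$. Then $n_{k-1}\le R$. With $\Lambda=4\log N$ and $M=\lceil e^{5\Lambda^2}\rceil$, Lemma 3 applies to a $\gamma_\ell$-test with $n_\ell$ labels.

**Environment.** Take an ordered tree whose leaves have height $0$ and whose root has height $k+\log_2R$. Nodes of height $1,\dots,k$ have $K$ children, and higher nodes have two. Number the $R$ nodes of height $k$ from left to right. Let $e(v)$ be the largest such number belonging to $v$, an ancestor of $v$ or a descendant of $v$. The *payoff* of $v$ is
$$\rho(v)=1-\frac{R-e(v)}{16R}\in\big[\tfrac{15}{16},1\big].$$

Every non-root node has a *test*. At height $\ell<k$ it is a $\gamma_\ell$-test, and at greater heights its correct answer is always $0$. Every non-root internal node $v$ also has a *lock* with a uniformly random secret bit $\xi_v$.

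The agent starts at the test of the root's first child. Its actions are $0$, $1$, `next`, `up` and `quit`.

- At a test, a bit is an answer and leads to the test of the first child. At a leaf $v$, it instead ends the episode with payoff $\rho(v)$.
- At a test, `next` leads to the test of the next sibling.
- At the test or lock of $v$, `up` leads to the lock of $v$'s parent.
- At the lock of $v$, a bit ends the episode. The payoff is $\rho(v)$ if the bit equals $\xi_v$, and zero otherwise.

Any undefined move counts as quitting. The reward is the payoff if every test answer was correct. An episode uses at most $Kk+3\log_2R+k+1\le H$ steps.

**Supervisor.** Nodes *retire* over time, and initially none has retired. A node is *finished* if it or an ancestor has retired. The *active* nodes are those on the path from the root to the leftmost unfinished leaf. Write $\rho^*$ for that leaf's payoff. After each round:

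- An active node of height $\ell<k$ retires if the learner has visited its test in $n_\ell$ rounds while it was active.
- A node retires if all its children have retired.

If these updates would retire the root, the supervisor instead keeps its current policy forever. We call this *freezing*. At that point $\rho^*=1$.

At the test or lock of $v$, the supervisor follows the first applicable rule:

1. If $v$'s parent is finished, it plays `up`.
2. If $v$ is finished, it plays `next` at the test and $\xi_v$ at the lock.
3. At the test of an active node, it answers correctly.
4. Otherwise it quits.

Rule 2 applies exactly to the left siblings of active nodes. A policy is thus specified by the active leaf, at most $H$ lock bits and $k$ test secrets. There are $RK^k\le2N$ leaves, so
$$\log|\Pi|\le\log(2N)+H+k\log M\le d.$$

**The supervisor improves.** After a wrong answer, and during padding, the value is constant in time. Consider any other state at a node $v$. When $v$ is finished, let $u(v)$ be its highest finished ancestor, possibly $v$ itself.

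At the lock of $v$, the value is $0$ until $v$ finishes and $\rho(u(v))$ afterwards. The latter can only rise as $u(v)$ moves up.

At the test of $v$, the value passes through three phases in order, some possibly empty. It is $0$ under rule 4, then $\rho^*$ under rules 3 and 2, and then $\rho(u(v))$ under rule 1. The value $\rho^*$ is nondecreasing. During the middle phase, the active leaf lies below $v$'s parent, so $\rho^*$ is at most the parent's payoff. In the last phase, $\rho(u(v))$ is at least the parent's payoff.

So no value ever falls, and $J(\psi_i)=\rho^*$.

**Loss in one round.** Let $\Delta_i$ be $\rho^*$ minus the posterior mean reward in round $i$, given the earlier rounds and the current trajectory. Then $\mathbb E\sum_i\Delta_i=\mathbb E\,\mathrm{Regret}_N$. Always $\Delta_i\ge-1/16$, and after freezing $\Delta_i\ge0$.

Let $\mathcal E$ be the event that every context seen before freezing is balanced. There are at most $4N$ tests and $NH$ contexts, and a test of height $\ell$ receives at most $n_\ell$ informative labels before freezing. By Lemma 3,
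$$\Pr(\mathcal E^c)\le(8N+N^2)N^{-4}\le1/N.$$
On $\mathcal E$, each round before freezing falls into one of three cases.

- **Case 1: the episode does not end with a bit at a finished lock.** Then it quits, guesses an unseen lock bit, or answers a leaf test. Its posterior mean reward is at most $0$, $1/2$ or $7/8$, respectively. So $\Delta_i\ge1/16$.

Otherwise the episode ends at the lock of a finished node $v$. Let $u=u(v)$, which is a left sibling of an active node, and let $\ell\ge1$ be its height. To reach this lock, the agent must have answered the test of $u$.

- **Case 2: $\ell\ge k$.** The payoff is at most $\rho^*-1/(16R)$, so $\Delta_i\ge1/(16R)$.
- **Case 3: $\ell<k$.** The payoff is at most $\rho^*$, and the answer at $u$ is wrong with posterior probability at least $1/(8n_\ell)$. So $\Delta_i\ge1/(16n_\ell)$.

In every case $\Delta_i\ge1/(16R)$. Moreover, in Cases 2 and 3 every active test visited has height greater than that of $u$. It follows that a round visiting an active test of height $\ell<k$ has
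$$\Delta_i\ge\frac1{16\,n_{\ell-1}},\qquad\text{where }n_{-1}=1.\tag{6}$$

**Total loss.** We claim that on $\mathcal E$, if a node of height $\ell\le k$ retires, the losses during its active period sum to at least $K^\ell/16$. If it retires by its visit count, (6) gives the total $n_\ell/(16n_{\ell-1})=K^\ell/16$. Otherwise its $K$ children have all retired. Their active periods are disjoint and lie within its own, so the claim follows by induction. We count here the retirements in the update that triggers freezing.

If freezing occurs, all $R$ nodes of height $k$ have retired, and the total loss is at least $RK^k/16$. If it does not occur, the total loss is at least $N/(16R)$. Both quantities are at least $\sqrt{NK^k}/32$. The hypotheses force $N\ge44$, so
$$\mathbb E\,\mathrm{Regret}_N\ge\Big(1-\frac1N\Big)\frac{\sqrt{NK^k}}{32}-\frac1{16}\ge\frac{\sqrt{NK^k}}{64}.$$
Finally, $K^k\ge K^{-1}\exp(\sqrt{\log N\log K})$. □

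### 7.6. Proof of Theorem 3

The actions are pairs in $\{\mathrm{answer},\mathrm{key}\}\times\{0,1\}$. The bits of the first $H-1$ actions select a leaf $u\in\{0,1\}^{H-1}$. The agent then sees a uniform context $x\in[4]$. Draw independent uniform secrets $\xi\in\{0,1\}$ and $w_u\in\{0,1\}^4$ for each leaf. At the last step, $(\mathrm{answer},y)$ earns $1$ if $y=w_u(x)$, and $(\mathrm{key},y)$ earns $1$ if $y=\xi$. All other rewards are zero.

Fix distinct leaves $u_1,\dots,u_N$. At step $h<H$, the supervisor $\psi_i$ plays the $h$-th bit of $u_i$, with type answer. At leaf $u_i$ it plays $(\mathrm{answer},w_{u_i}(x))$. At other leaves it plays $(\mathrm{key},\xi)$ in setting (i) and $(\mathrm{key},0)$ in setting (ii). Thus $J(\psi_i)=1$, and in setting (i) the supervisor is optimal at every state. The class has at most $2+32\cdot2^{H-1}$ rules.

In neither setting does the feedback depend on $\xi$. Coordinates of $w_{u_i}$ are revealed only in round $i$, and at most two of them. The learner chooses its leaf before seeing $x$, so with probability at least $1/2$ the relevant coordinate is unknown. In that event, every action succeeds with probability $1/2$. The learner's expected return is therefore at most $3/4$ in every round. □

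### 7.7. Proof of Proposition 1

Use the notation of Lemma 2, and identify actions with standard basis vectors. For $q=\sum_fw_ff\in\mathrm{conv}\,\Pi$,
$$\|q(x)-y\|^2=\sum_{f,f'}w_fw_{f'}\mathbf 1\{f(x)=f'(x)\}-2\sum_fw_f\mathbf 1\{f(x)=y\}+1.$$
Let $\zeta$ be the largest difference between the empirical average of one of these indicators and the average of its conditional means. The Azuma–Hoeffding inequality gives $\mathbb E\,\zeta=O(\sqrt{d/m})$.

Uniformly in $q$, the empirical squared loss is within $3\zeta$ of $\mathbb E_\nu\|q(x)-p_x\|^2$ plus a term independent of $q$. This loss has bounded curvature, so $O(\sqrt m)$ Frank–Wolfe steps minimize it to accuracy $m^{-1/2}$ (Jaggi, 2013). Each step is one oracle call. Since $p\in\mathrm{conv}\,\Pi$, the output $\hat q$ satisfies
$$\mathbb E_\nu\|\hat q(x)-p_x\|^2\le6\zeta+m^{-1/2}.$$

Play action $a$ with probability proportional to $\hat q(x)_a^2$. Since $\|\hat q(x)\|^2\ge1/A$, the probability of leaving the support of $p_x$ is at most $A\|\hat q(x)-p_x\|^2$. Lemma 2 thus holds with the bound $O(A\sqrt{d/m})$. By Lemma 1, $H$ blocks of length $m=O(H^2A^2d/\varepsilon^2)$ suffice. □
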